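# Zero Input Is Asymptotically Optimal for Boundary Control of the Kuramoto–Sivashinsky Equation Under Large Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well boundary control can attenuate, in the $L^2$ sense, a large perturbation of the Kuramoto–Sivashinsky (KS) equation. The domain is divided into subdomains of lengths $L_1,\dots,L_N$, and inputs may act at all their endpoints. The destabilizing coefficient is bounded, and the perturbation satisfies $|f|\le\bar f$. Let $\bar f\to\infty$, with the subdomains and the bound on the coefficient fixed. The smallest ultimate bound on the energy $\frac12\|u\|^2$ that any controller can guarantee is then $(\frac12\sum L_i^2+o(1))\bar f$. It is attained from every initial state, within time $2/\sqrt{\bar f}$, by setting $u$ and $u_x$ to zero at the endpoints. Moreover, for each perturbation, no input lowers the long-time mean energy by more than $O(\bar f^{1-1/800})$ relative to zero input, even if the future of $f$ is known. An example shows that a reduction of order $\bar f^{6/7}$ is possible.

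## 1 Introduction

Sensors and actuators are costly, so it is useful to know how much any controller could achieve with them. We study this question for the perturbed KS equation

$$u_t+uu_x+\lambda u_{xx}+u_{xxxx}=f,\qquad x\in(0,1),\tag{1}$$

where $\lambda$ is the destabilizing coefficient and $|f|\le\bar f$. Performance is measured by $V(u):=\frac12\int_0^1u^2dx$.

Belhadjoudja, Maghenem, Witrant and Prieur [1] control (1) through $u(0,t)$ and $u(1,t)$. They measure the state on $(0,Y)$ and $(Y,1)$ in turn, and impose $u=u_x=0$ at $Y$. Along closed-loop solutions they obtain ultimate bounds on $V$, and input-to-state stability (ISS) when $\bar f$ is known. The bounds given by their proofs grow at least exponentially with $\bar f$. Under full sensing, they state that the ultimate bound can be made arbitrarily small. This raises a question: *what is the best possible ultimate bound, and how much of it is due to the sensors, to the inputs, and to the condition at $Y$?*

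For $f\equiv0$, local rapid stabilization is known for noncritical constant $\lambda$ [2] and, with two inputs, for space-dependent $\lambda$ [3]. With perturbations, the clamped equation is ISS for constant $\lambda<4\pi^2$ [4, Section 1.6.3]. Boundary feedback is treated in [5] for small $\lambda$, and a guaranteed $L^2$ gain for the linear equation is obtained in [6]. These are upper bounds for particular designs. We know of no result for (1) that identifies the best bound over all controllers.

We answer the question in the limit $\bar f\to\infty$, for a fixed bound on $\lambda$. In the configuration of [1], the best ultimate bound is

$$\tfrac12\big(Y^2+(1-Y)^2+o(1)\big)\bar f,$$

and zero input attains it (Theorem 1). Zero input also minimizes the long-time mean energy for each perturbation separately, up to $o(\bar f)$ (Theorem 2). At leading order, therefore, only the position of $Y$ matters.

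The proofs draw on several earlier ideas.

- The a priori bound uses the background flow method [7].
- Treating KS at large scales as a perturbed inviscid Burgers equation follows [8, 9], which concern the unforced periodic problem. See [10] for vanishing hyperviscosity, and [11] for obstructions to global boundary controllability of the Burgers equation.
- The limit problem is a Hamilton–Jacobi equation with state constraints, whose solution is the largest subsolution [12, 13]. This is the reason why zero input is optimal.
- The quadratic entropy alone is known to select the entropy solution of the Burgers equation [14, 15].

The limit with state constraints has been studied for second-order viscosity [16], where a maximum principle is available. Equation (1) has none. We replace it with a weighted energy estimate (Lemma 5), a quantitative counterpart of [14, 15] that allows clamped boundaries and merely bounded forcing.

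Section 2 defines the class of trajectories, and Section 3 contains the key estimates. The theorems are in Section 4, and Section 5 gives an example. Three auxiliary lemmas are proved in the Appendix.

**Notation.** We write $\|\cdot\|$ for the norm of $L^2(0,1)$ and $|\cdot|_\infty$ for the supremum norm. For $0<\delta\le1/4$, we fix $\chi_\delta\in C_c^\infty(0,1)$ with values in $[0,1]$, equal to $1$ on $[\delta,1-\delta]$, and such that $|\chi_\delta^{(n)}|\le C_n\delta^{-n}$. We let $\rho_\delta:=\delta^{-1}\rho(\cdot/\delta)$, where $\rho$ is a smooth even probability density supported in $[-1,1]$. Every $v\in H_0^2(0,1)$ satisfies

$$\|v_x\|^2\le\|v\|\|v_{xx}\|,\qquad |v|_\infty\le2\|v\|^{3/4}\|v_{xx}\|^{1/4},\qquad \int_{(0,\delta)\cup(1-\delta,1)}v^2\le\delta^4\|v_{xx}\|^2.\tag{2}$$

## 2 Control locations and trajectories

### 2.1 Control locations

Fix $0=Y_0<\dots<Y_N=1$, and let

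$$\Omega_i:=(Y_{i-1},Y_i),\qquad L_i:=Y_i-Y_{i-1},\qquad \Gamma:=\frac12\sum_{i=1}^NL_i^2.$$

Inputs may act at each $Y_i$. The full-sensing configuration of [1] is $N=1$. Its intermittent-sensing configuration is $N=2$ with $Y_1=Y$.

**Assumption 1.** The functions $\lambda$ and $f$ are measurable in $(x,t)$, with $|\lambda|\le\bar\lambda$ and $|f|\le\bar f$.

### 2.2 Trajectories

A *trajectory* is a function $u\in C(\mathbb R_{\ge0};L^2(0,1))$ that, for every $i$ and $T>0$, belongs to $L^2(0,T;H^2_{\rm loc}(\Omega_i))$ and solves (1) on $\Omega_i\times(0,T)$ in the sense of distributions.

No boundary condition is imposed. The definition thus covers all boundary inputs that produce a global solution of this regularity, whatever their size and whatever information is used to compute them.

A trajectory has *zero input* if it belongs to $L^2(0,T;H_0^2(\Omega_i))$ for every $i$ and $T$. This means that $u=u_x=0$ at every $Y_i$. In [1], this is the choice $u_1=u_2=0$.

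We use the standard well-posedness of the zero-input problem, which follows from Galerkin's method, (2), and the energy inequality (4) below. Each $L^2$ initial state generates a unique zero-input trajectory, which depends continuously on it in $C([0,T];L^2)$. For initial states in $H^2_0(\Omega_i)$, the solution belongs to $H^1(0,T;L^2(\Omega_i))\cap L^2(0,T;H^4(\Omega_i))$, because $f-uu_x-\lambda u_{xx}$ is square integrable.

## 3 General approach

On $\Omega_i$, with $L:=L_i$, we set

$$u(x,t)=\sqrt{\bar fL}\;\hat u\Big(\frac{x-Y_{i-1}}L,\ t\sqrt{\bar f/L}\Big),\qquad \nu:=(\bar fL^7)^{-1/2}.$$

The energy on $\Omega_i$ is $\bar fL^2V(\hat u)$. Dropping the hat and writing $\lambda$ for $L^2\lambda$, we obtain

$$u_t+uu_x+\nu(\lambda u_{xx}+u_{xxxx})=g,\qquad x\in(0,1),\quad|g|\le1,\quad|\lambda|\le\bar\lambda.\tag{3}$$

In this section and in the Appendix, trajectories are those of (3) on the single interval $(0,1)$, and $u_0:=u(\cdot,0)$. We set

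$$\eta:=\nu^{1/100},$$

and denote by $\Pi$ the projection of $\mathbb R$ onto $[2\eta,1-2\eta]$. Unless stated otherwise, constants $C$ depend only on $\bar\lambda$. The parameter $\nu$ is assumed small in terms of the same quantities as $C$. In particular, $\nu\bar\lambda^2\le1$ and $\eta^{1/4}\le1/4$.

**Lemma 1.** *Every zero-input trajectory of (3) satisfies*

$$\tfrac{d}{dt}\|u\|^2+\nu\|u_{xx}\|^2\le1+2\|u\|^2.\tag{4}$$

*Moreover, $\|u(t)\|\le\|u_0\|+C$ for $t\ge0$, and $\|u(t)\|\le C$ for $t\ge1/4$.*

**Lemma 2.** *Every trajectory of (3) satisfies, for all $T>0$,*

$$\nu\int_0^T\|u_{xx}\|_{L^2(\eta,1-\eta)}dt\le C\eta\,\Theta,\qquad\Theta:=1+\|u_0\|+T+\int_0^T\|u\|^2dt.$$

Next, let $G(x,t):=\int_0^xg(y,t)dy$. For $b\in C([0,1])$ and $s<t$, define the Lax–Oleinik operator

$$S_s^tb(x):=\min_\gamma\Big\{b(\gamma(s))+\int_s^t\Big(\frac{\dot\gamma^2}2+G(\gamma,\tau)\Big)d\tau\Big\}.$$

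The minimum is over $H^1$ paths $\gamma:[s,t]\to[0,1]$ with $\gamma(t)=x$, and it is attained by the direct method. We let $S_s^s$ be the identity. These operators preserve order, commute with the addition of constants, and satisfy $S_r^tS_s^r=S_s^t$.

**Lemma 3.** *The function $W(\cdot,t):=S_0^tb$ has the following properties.*

*(a) If $b$ has a nondecreasing modulus of continuity $\mu$, then $|W(x,t)-W(y,t)|\le\mu(|x-y|)+t|x-y|$.*

*(b) $W$ is locally Lipschitz on $[0,1]\times(0,\infty)$, and $W_t+W_x^2/2=G$ a.e. For every $x$, we have $W_t(x,t)\le G(x,t)$ for a.e. $t$. If $b$ is $M$-Lipschitz with $M\ge1$, then $W$ is Lipschitz on $[0,1]^2$, with $|W_x|\le2M$ and $|W_t|\le3M^2$.*

*(c) $\|W_x(\cdot,t)\|\le1$ for all $t\ge\sqrt2$.*

Lemmas 1–3 are proved in the Appendix.

Given $u_0$, let $h_0(x):=\int_0^xu_0$, and define

$$j(x,T):=h_0(x)+\int_0^TG(x,t)dt-S_0^Th_0(x),\qquad J(T):=\int_0^1j(x,T)dx.$$

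Equivalently,

$$j(x,T)=\max_{\gamma(T)=x}\Big\{\int_{\gamma(0)}^xu_0+\int_0^T\Big(G(x,t)-G(\gamma,t)-\frac{\dot\gamma^2}2\Big)dt\Big\}.\tag{5}$$

Hence $0\le j\le\|u_0\|+T$, and $J(T)$ is a $1$-Lipschitz function of $u_0\in L^2$. Lemma 3, with $b=h_0$, gives

$$J(T_2)-J(T_1)=\frac12\int_{T_1}^{T_2}\|W_x\|^2dt\le\frac{T_2-T_1}2,\qquad\sqrt2\le T_1\le T_2.\tag{6}$$

We show that, up to a small error, $J(T)$ is a lower bound for $\int_0^TV\,dt$ under every input and an upper bound under zero input.

### 3.1 Arbitrary inputs

**Lemma 4.** *Every trajectory of (3) satisfies, for all $T>0$,*

$$\int_0^TV(u)dt\ge J(T)-C\sqrt\eta\,(1+\|u_0\|+T).$$

*Proof.* We may assume $\int_0^TV\,dt\le\|u_0\|+T$, since otherwise there is nothing to prove. Then $\Theta\le3(1+\|u_0\|+T)$.

Fix $x\in[2\eta,1-2\eta]$, let $\gamma$ be optimal in (5), and set $\xi:=\Pi\circ\gamma$. Then $\xi(T)=x$, $|\xi-\gamma|\le2\eta$, and $|\dot\xi|\le|\dot\gamma|$. Consider

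$$\varphi(y,t):=\int_0^y\big[\rho_\eta(y'-x)-\rho_\eta(y'-\xi(t))\big]dy'.$$

This function is supported in $\eta\le y\le1-\eta$, and it satisfies

$$|\varphi|\le1,\qquad|\varphi_{yyyy}|\le C\eta^{-4},\qquad\varphi(\cdot,T)=0,\qquad\varphi_t=\dot\xi\,\rho_\eta(y-\xi).$$

We test (3) with $\varphi$. By Lemma 2, the terms containing $\nu$ are at most $C\eta\Theta$ in absolute value. Therefore

$$\int_0^1h_0\varphi_y(y,0)dy+\int_0^T\!\!\int_0^1G\varphi_y\le\int_0^T\!\!\int_0^1\Big[\frac{u^2}2\rho_\eta(y-x)+\Big(u\dot\xi-\frac{u^2}2\Big)\rho_\eta(y-\xi)\Big]+C\eta\Theta.$$

We have $u\dot\xi-u^2/2\le\dot\gamma^2/2$. Also, $G$ is $1$-Lipschitz in space, and $|h_0(y)-h_0(y')|\le\|u_0\||y-y'|^{1/2}$. It follows that

$$\int_0^T\!\!\int_0^1\frac{u^2}2\rho_\eta(y-x)\,dy\,dt\ge j(x,T)-C\sqrt\eta\,\Theta.$$

Integrate over $x\in[2\eta,1-2\eta]$. The remaining values of $x$ contribute at most $4\eta\Theta$ to $J(T)$. ∎

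### 3.2 Zero input

**Lemma 5.** *Let $R>0$, and let $\nu$ be small in terms of $(\bar\lambda,R)$. Every zero-input trajectory of (3) with $\|u_0\|\le R$ satisfies, for all $T>0$,*

$$\int_0^TV(u)dt\le J(T)+C\sqrt\eta\,(1+T),$$

*where $C$ depends only on $(\bar\lambda,R)$.*

*Proof.* Constants in this proof may depend on $R$. Both sides are continuous in $u_0$, so we may assume $u_0\in H^2_0$. Let

$$a:=-\nu\lambda u_{xx},\qquad A(x,t):=\int_0^xa(y,t)dy,\qquad\chi:=\chi_{\nu^{1/3}}.$$

By Lemma 1, for all $s\ge0$,

$$\|u(s)\|\le C,\qquad\nu\int_s^{s+1}\|u_{xx}\|^2dt\le C,\qquad\int_s^{s+1}\|a\|dt\le C\nu^{1/2}.\tag{7}$$

Define

$$h(x,t):=h_0(x)+\int_0^t\Big(G+A-\frac{u^2}2-\nu u_{xxx}\Big)d\tau.\tag{8}$$

Then $h\in H^1(0,T;H^1(0,1))$ for all $T$, and $h_x=u$. We claim that

$$h(\cdot,t)\ge S_s^th(\cdot,s)-C\sqrt\eta\qquad\text{for }0\le s\le t\le s+1.\tag{9}$$

Steps 1–4 prove (9) by comparing $h$ with a regularized subsolution. Since (7) is uniform in $s$, it is enough to treat $s=0$. Step 5 deduces the lemma.

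*Step 1: a subsolution that is flat near the boundary.* Let $W(\cdot,t):=S_0^th_0$, and let

$$b(x):=\min_{y\in[0,1]}\{h_0(y)+|x-y|/\eta\},\qquad\widetilde W(\cdot,t):=S_0^tb.$$

The function $b$ is $\eta^{-1}$-Lipschitz. Since $|h_0(x)-h_0(y)|\le C|x-y|^{1/2}$, we have $|b-h_0|\le C\eta$, and thus $|\widetilde W-W|\le C\eta$. On $[0,1]^2$, define

$$\psi(x,t):=\int_{\mathbb R}\rho_\eta(x-y)\widetilde W(\Pi(y),t)dy,\qquad q:=\psi_x.$$

Then $q=0$ for $x\in[0,\eta]\cup[1-\eta,1]$. On the support of the integrand, $|\Pi(y)-x|\le3\eta$. Lemma 3(a) for $W$ and Lemma 3(b) for $\widetilde W$ therefore give

$$|\psi-W|\le C\sqrt\eta,\qquad|q_t|\le C\eta^{-3},\qquad|\partial_x^nq|\le C\eta^{-1-n}\quad(0\le n\le4).\tag{10}$$

By Lemma 3(b), the function $Z(y,t):=\widetilde W(\Pi(y),t)$ satisfies $Z_t+Z_y^2/2\le G(\Pi(y),t)$ a.e. on $\mathbb R\times(0,1)$. Here we use that $Z_y=0$ outside $[2\eta,1-2\eta]$. Jensen's inequality yields

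$$\psi_t+q^2/2\le G+3\eta.\tag{11}$$

*Step 2: the error equation.* Set

$$z:=\psi-h-5\eta t-\int_0^t\|a\|d\tau-C_1\sqrt\eta,\qquad p:=z_x=q-u,$$

where $C_1$ is chosen, using (10), so that $z(\cdot,0)\le-\sqrt\eta$. Both $p$ and $p_x$ vanish at $x=0$ and $x=1$. By (8),

$$z_t=r-qp+\frac{p^2}2-\nu p_{xxx},\tag{12}$$

where

$$r:=\psi_t+q^2/2+\nu q_{xxx}-G-A-\|a\|-5\eta.$$

Using (7), (10), (11) and $|A|\le\|a\|$, we obtain

$$r\le-\eta,\qquad|r_x+a|\le C\eta^{-3},\qquad\|p\|\le C\eta^{-1},\qquad\nu\int_0^1\|p_{xx}\|^2dt\le C.\tag{13}$$

To prove (9), it suffices to show that $z<0$ on $[0,1]^2$.

*Step 3: a weighted Lyapunov functional.* Let $k:=\eta^{-5}$, $\omega:=e^{kz}$, and

$$\mathcal E(t):=\int_0^1\omega\Big(\eta\chi+\frac{p^2}2\Big)dx.$$

This function is absolutely continuous. Since $\omega_x=kp\omega$, an integration by parts gives

$$\dot{\mathcal E}=\int_0^1\omega\Big(k\eta\chi-p_x-\frac k2p^2\Big)z_t\,dx.$$

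We substitute the four terms of (12) and integrate by parts. No boundary terms appear, and $q\chi'=0$. We obtain $\dot{\mathcal E}=I_1+I_2+I_3+I_4$, where

$$\begin{aligned}
I_1&=\int\omega\Big[kr\Big(\eta\chi+\frac{p^2}2\Big)+pr_x\Big],\\
I_2&=\int\omega\,q_x\Big(\eta\chi-\frac{p^2}2\Big),\\
I_3&=k\int\omega\Big(\frac{\eta\chi p^2}2-\frac{p^4}{12}\Big),\\
I_4&=\nu\int\omega\,p_{xx}\Big(-p_{xx}-2kpp_x-\frac{k^2}2p^3+k^2\eta\chi p+k\eta\chi'\Big).
\end{aligned}$$

For $I_3$ we used $\int\omega p^2p_x=-\frac k3\int\omega p^4$. Now

$$\frac{\eta\chi p^2}2-\frac{p^4}{12}\le\frac34\eta^2\chi,\qquad|p|\le\eta^{-1/2}\Big(\eta+\frac{p^2}2\Big).\tag{14}$$

Together with (10) and (13), this gives

$$I_1+I_2+I_3\le\Big(C\eta^{-7/2}-\frac{k\eta}4\Big)\mathcal E+\int\omega\big[C\eta^{-5/2}(1-\chi)+|pa|\big].\tag{15}$$

The coefficient of $\mathcal E$ is negative for small $\eta$, because $k\eta=\eta^{-4}$.

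*Step 4: $z$ cannot reach zero.* Suppose that there is a first time $t^*\le1$ at which $\max_xz=0$. Then $\omega\le1$ on $[0,t^*]$. By (2),

$$\int|pp_xp_{xx}|\le C\|p\|^{5/4}\|p_{xx}\|^{7/4},\qquad\int|p^3p_{xx}|\le C\|p\|^{5/2}\|p_{xx}\|^{3/2}.$$

We also have $\|\chi'\|\le C\nu^{-1/6}$. By (13), $\nu\int_0^1\|p_{xx}\|^\beta dt\le C\nu^{1-\beta/2}$ for $1\le\beta\le2$. Dropping the first term of $I_4$ and recalling that $\nu=\eta^{100}$, we find

$$\int_0^{t^*}I_4\,dt\le C\big(\eta^{-25/4}\nu^{1/8}+\eta^{-25/2}\nu^{1/4}+\eta^{-10}\nu^{1/2}+\eta^{-4}\nu^{1/3}\big)\le C\eta^6.$$

The time integral of the last term of (15) is at most $C(\eta^{-5/2}\nu^{1/3}+\eta^{-1}\nu^{1/2})$. Finally, $\mathcal E(0)\le C\eta^{-2}e^{-k\sqrt\eta}$. Hence $\mathcal E(t^*)\le C\eta^6$.

On the other hand, at time $t^*$, the second inequality in (14) gives

$$1=\max_x\omega\le\int\omega+k\int\omega|p|\le C\eta^{-11/2}\big(\mathcal E(t^*)+\nu^{1/3}\big)\le C\eta^{1/2}.$$

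This is impossible for small $\eta$, which proves (9).

*Step 5: the energy.* We iterate (9), using that the operators $S_s^t$ preserve order and commute with the addition of constants. This gives

$$h(\cdot,T)\ge S_0^Th_0-C\sqrt\eta\,(1+T).$$

Multiplying (8) by $\chi$ and integrating, we obtain

$$\int_0^T\!\!\int_0^1\chi\frac{u^2}2\le\int_0^1\chi\,j(x,T)dx+C\sqrt\eta\,(1+T)+\int_0^T\!\!\int_0^1(\chi A+\nu\chi'u_{xx}).$$

The first term on the right is at most $J(T)$, since $j\ge0$. The last is at most $C\nu^{1/3}(1+T)$ by (7). Finally, (2) and (7) give

$$\int_0^T\!\!\int_0^1(1-\chi)u^2\le\nu^{4/3}\int_0^T\|u_{xx}\|^2dt\le C\nu^{1/3}(1+T).\qquad∎$$

## 4 Results under large perturbations

We return to (1) and set $\alpha:=1/800$. We have not tried to optimize this exponent.

### 4.1 Worst-case perturbation

**Theorem 1.** *There exists $C>0$, depending only on $\bar\lambda$ and $(L_1,\dots,L_N)$, such that the following holds under Assumption 1 with $\bar f\ge1$.*

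*(i) Every zero-input trajectory, whatever its initial state, satisfies*

$$V(u(t))\le\Gamma\bar f+C\bar f^{1-\alpha}\qquad\forall t\ge2/\sqrt{\bar f}.$$

*(ii) If $f\equiv\bar f$, then every trajectory satisfies*

$$\limsup_{t\to\infty}V(u(t))\ge\liminf_{T\to\infty}\frac1T\int_0^TV(u)dt\ge\Gamma\bar f-C\bar f^{1-\alpha}.$$

*Proof.* It suffices to treat $\bar f\ge f_0$, where $f_0$ is large enough for Section 3 to apply on every subdomain. For $1\le\bar f<f_0$, item (i) follows by using $f_0$ as the bound on $f$, and item (ii) follows by enlarging $C$. Steps 1 and 2 concern (3), and Step 3 returns to (1).

*Step 1: upper bound.* Let $u$ be a zero-input trajectory of (3), let $t\ge2$, and let $\tau:=\eta^{1/4}$. We take $t-7/4$ as the new time origin. By Lemma 1, $\|u\|\le C$ from that time on.

Apply Lemma 5 with horizon $7/4$, and Lemma 4 with horizon $7/4-\tau\ge\sqrt2$. Subtracting and using (6), we get

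$$\int_{t-\tau}^tV(u(s))ds\le J(7/4)-J(7/4-\tau)+C\sqrt\eta\le\frac\tau2+C\sqrt\eta.$$

By (4), $V(u(t))\le V(u(s))+C\tau$ for $s\in[t-\tau,t]$. Averaging over $s$ yields

$$V(u(t))\le\tfrac12+C\eta^{1/4}.$$

*Step 2: lower bound.* Let $g\equiv1$, so that $G(x,t)=x$, and let $T\ge1$. In (5), choose the path that stays at $0$ until time $T-1$ and then moves to $x$ at constant speed. This gives $j(x,T)\ge xT-\|u_0\|-1$. By Lemma 4, every trajectory of (3) satisfies

$$\liminf_{T\to\infty}\frac1T\int_0^TV(u)dt\ge\tfrac12-C\sqrt\eta.$$

*Step 3: original variables.* Multiply these estimates by $\bar fL_i^2$ and sum over $i$. On $\Omega_i$ we have $\eta^{1/4}=(\bar fL_i^7)^{-\alpha}$. The rescaled time $2$ corresponds to $2\sqrt{L_i/\bar f}\le2/\sqrt{\bar f}$. ∎

**Remark 1.** Suppose that a controller has global trajectories and guarantees an ISS estimate $V(u(t))\le\beta(V(u(0)),t)+\Phi(\bar f)$, where $\beta(s,t)\to0$ as $t\to\infty$. Item (ii) forces $\liminf_{\bar f\to\infty}\Phi(\bar f)/\bar f\ge\Gamma$. Item (i) is only an ultimate bound: zero input need not stabilize the origin when $f\equiv0$.

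**Remark 2.** Theorem 3 of [1] states that, under full sensing, the gains can be tuned so that $\limsup_{t\to\infty}V$ lies below any given tolerance. Its proof is an estimate along closed-loop solutions, whose existence is not established there (see [1, Remark 1]). Take $f\equiv\bar f$ large and a tolerance below $\bar f/2-C\bar f^{1-\alpha}$. Item (ii), with $N=1$, shows that the corresponding closed loop has no strong solution defined for all time.

### 4.2 Given perturbation

Theorem 1 leaves open whether a controller could exploit a perturbation other than the worst one. For the accumulated energy, it cannot do so at order $\bar f$.

**Theorem 2.** *Let Assumption 1 hold with $\bar f\ge1$. Let $u$ be any trajectory, and let $u^\circ$ be a zero-input trajectory with the same $\lambda$ and $f$.*

*(i) If $u^\circ(0)=u(0)$ and $V(u(0))\le R\bar f$, then, for all $T>0$,*

$$\int_0^TV(u^\circ)dt\le\int_0^TV(u)dt+C_R\,\bar f^{1-\alpha}\big(T+\bar f^{-1/2}\big).$$

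*(ii) For arbitrary initial states,*

$$\limsup_{T\to\infty}\frac1T\int_0^T\big(V(u^\circ)-V(u)\big)dt\le C\bar f^{1-\alpha}.$$

*Here $C$ depends only on $\bar\lambda$ and $(L_1,\dots,L_N)$, while $C_R$ also depends on $R$.*

*Proof.* As before, we may assume that $\bar f$ is large.

*Step 1: item (i).* On $\Omega_i$, the rescaled initial state has norm at most $\sqrt{2R}/L_i$, and the two trajectories share the same function $J$. By Lemmas 4 and 5, the rescaled accumulated energy of $u^\circ$ exceeds that of $u$ by at most

$$C_R\sqrt\eta\,\Big(1+T\sqrt{\bar f/L_i}\Big).$$

Multiply by $\bar fL_i^2\sqrt{L_i/\bar f}$ and sum over $i$.

*Step 2: item (ii).* In rescaled variables, restart both trajectories at time $1$. By Lemma 1, Lemma 5 then applies to $u^\circ$ with a radius depending only on $\bar\lambda$. By (5), the two functions $J$ differ by at most $\|u(1)-u^\circ(1)\|$, uniformly in $T$. Subtract Lemma 4 for $u$ from Lemma 5 for $u^\circ$, divide by $T$, and let $T\to\infty$. The upper limit is at most $C\sqrt\eta$, and we conclude by scaling back. ∎

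## 5 Example

A constant input can outperform zero input at a lower order. The following example uses only the input $u(0,t)$ of [1].

**Proposition 1.** *Fix the subdomains and a constant $\lambda$. There exist $c,C>0$ such that, for every sufficiently large $\bar f$, some time-independent $f$ with $|f|\le\bar f$ has the following properties.*

- *There is a stationary trajectory $\tilde u$ with $V(\tilde u)\le C\bar f^{5/7}$. The values of $\tilde u$ and $\tilde u'$ at the points $Y_i$ all vanish, except for $\tilde u(0)$.*
- *Every zero-input trajectory satisfies $\liminf_{T\to\infty}\frac1T\int_0^TV(u)dt\ge c\bar f^{6/7}$.*

*Consequently, Theorem 2 fails for every $\alpha>1/7$.*

*Proof.* For a weight $m$ on $\Omega_1$, define

$$Q_m(v):=\int_{\Omega_1}\Big(m\frac{v^2}2-(\lambda m'+m''')v\Big)dx.$$

Let $\zeta$ be the probability density on $\mathbb R_{\ge0}$ that is proportional to $y^2(1-y^2)^6$ on $[0,1]$ and vanishes elsewhere. For small $\delta$, let $\zeta_\delta:=\delta^{-1}\zeta(\cdot/\delta)$. Since $|\zeta'|+|\zeta'''|\le C\sqrt\zeta$, completing the square gives

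$$Q_{\zeta_\delta}(v)\ge-C_1\delta^{-6}\qquad\forall v\in L^2(\Omega_1).$$

Let $\Psi\in C^\infty(\mathbb R_{\ge0})$ be constant near $0$ and supported in $[0,1)$, with $\|\Psi\|\le1$. Set

$$\tilde u(x):=\delta^{-3}\Psi(x/\delta),\qquad F:=\tilde u^2/2+\lambda\tilde u'+\tilde u''',\qquad f:=F'.$$

Then $\tilde u$ is stationary, and $V(\tilde u)\le\delta^{-5}$. Since $\zeta(0)=\zeta'(0)=0$, integration by parts gives

$$\int\zeta_\delta F=Q_{\zeta_\delta}(\tilde u)-\zeta_\delta''(0)\tilde u(0)\le\big(C_2-\zeta''(0)\Psi(0)\big)\delta^{-6},$$

where $C_2$ is independent of $\Psi$. As $\zeta''(0)>0$, we can fix $\Psi$ with $\Psi(0)$ so large that the right side is at most $-(C_1+1)\delta^{-6}$. For this $\Psi$ we have $|f|\le C_3\delta^{-7}$, and we define $\delta$ by $C_3\delta^{-7}=\bar f$.

Fix a probability density $m\in C_c^\infty(\Omega_1)$. For large $\bar f$, its support does not meet $[0,\delta]$. The function $\varphi(x):=\int_0^x(m-\zeta_\delta)$ belongs to $H_0^2(\Omega_1)\cap H^4(\Omega_1)$. Along a zero-input trajectory,

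$$\frac d{dt}\int_{\Omega_1}u\varphi=Q_m(u)-Q_{\zeta_\delta}(u)+\int\zeta_\delta F\le C\big(1+V(u)\big)-\delta^{-6}.$$

The quantity $\int_{\Omega_1}u\varphi$ is bounded in time by Theorem 1. Averaging in time proves the second item. ∎

## 6 Conclusion

For a fixed bound on $\lambda$ and as $\bar f\to\infty$, sensing and boundary actuation do not improve the worst-case ultimate bound on the energy at leading order. In-domain conditions do improve it. The table gives the leading term of the best bound, which zero input attains in each case.

| Configuration | Best ultimate bound on $V$ |
|---|---|
| No in-domain condition | $\bar f/2$ |
| One condition at $Y$ | $\big(Y^2+(1-Y)^2\big)\bar f/2$ |
| A fixed number $N$ of equal subdomains | $\bar f/(2N)$ |

In the configuration of [1], the best location is thus $Y=1/2$, and it halves the bound.

The exact size of the remainder is open. The largest reduction in mean energy that boundary control can provide lies between the orders $\bar f^{6/7}$ and $\bar f^{1-1/800}$, and we expect the former to be correct. Another open problem is to find how fast $\bar\lambda$ may grow with $\bar f$ before feedback helps at leading order.

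## Appendix

### Proof of Lemma 1

Multiplying (3) by $2u$ and using $\nu\bar\lambda^2\le1$ gives (4).

Next, let $K\ge16$ and $\delta:=c(\nu/K)^{1/3}$, where $c$ is a small absolute constant. Set $\phi(x):=Kx\chi_\delta(x)$ and $y:=u-\phi$. Then

$$\frac12\frac d{dt}\|y\|^2=-\frac12\int\phi'u^2-\nu\|u_{xx}\|^2+\nu\int u_{xx}\phi''+\int(g-\nu\lambda u_{xx})y.$$

We have $\phi'=K$ on $[\delta,1-\delta]$, and $|\phi'-K|\le CK/\delta$ elsewhere. By (2), for small $c$,

$$-\frac12\int\phi'u^2\le-\frac K2\|u\|^2+\frac\nu2\|u_{xx}\|^2.$$

Moreover, $\nu\|\phi''\|^2\le CK^3$ and $\|u\|^2\ge\frac12\|y\|^2-K^2$. Young's inequality gives

$$\frac d{dt}\|y\|^2\le\Big(4-\frac K2\Big)\|y\|^2+CK^3\le-\frac K4\|y\|^2+CK^3.$$

Thus there is $C_0$, independent of $K$, such that

$$\|u(t)\|\le e^{-K(t-s)/8}\|u(s)\|+C_0K\qquad\forall t\ge s\ge0.$$

Taking $K=16$ proves the first bound.

If $\|u(s)\|\le4C_0K$, the same inequality gives $\|u(t)\|\le2C_0K$ for all $t\ge s+12/K$. Choose $n\ge7$ with $\|u_0\|\le4C_02^n$, and apply this successively with $K=2^n,2^{n-1},\dots,2^7$. The total time is less than $24/128<1/4$, which proves the second bound. ∎

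### Proof of Lemma 2

Let $\chi:=\chi_\eta$, and set

$$y:=\|\chi^2u\|^2,\qquad D:=\|\chi^2u_{xx}\|^2+\eta^{-4}\|u\|^2.$$

The function $\chi^2u$ belongs to $L^2(0,T;H_0^2)\cap H^1(0,T;H^{-2})$. Hence $y$ is absolutely continuous, and

$$\frac{\dot y}2=-\nu\int u_{xx}(\chi^4u)_{xx}+\frac43\int\chi^3\chi'u^3+\int\chi^4u\,(g-\nu\lambda u_{xx}).\tag{16}$$

Integration by parts gives

$$\|\chi u_x\|^2=-\int\chi^2uu_{xx}+\frac12\int(\chi^2)''u^2\le CD^{1/2}\|u\|.$$

Expanding the derivatives and using Young's inequality, we deduce that

$$\|(\chi^2u)_{xx}\|^2\le CD,\qquad\int u_{xx}(\chi^4u)_{xx}\ge\frac34D-C\eta^{-4}\|u\|^2.$$

By (2), $|\chi^2u|_\infty\le Cy^{3/8}D^{1/8}$. By Hölder's inequality, $\int\chi u^2\le y^{1/4}\|u\|^{3/2}$. The cubic term in (16) is therefore at most

$$C\eta^{-1}y^{5/8}\|u\|^{3/2}D^{1/8}\le\frac\nu4D+C\nu^{-1/7}\eta^{-8/7}y^{5/7}\|u\|^{12/7}.$$

The last term in (16) is at most $\nu D/4+1+2y$. Altogether,

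$$\dot y+\frac\nu2D\le C\nu^{-1/7}\eta^{-2}(1+y)(1+\|u\|^2).$$

Dividing by $1+y$ and integrating, we get

$$\int_0^T\frac{\nu D}{1+y}dt\le C\nu^{-1/7}\eta^{-2}\Theta.$$

Since $\int_0^T(1+y)dt\le\Theta$, the Cauchy–Schwarz inequality yields

$$\nu\int_0^TD^{1/2}dt\le C\nu^{3/7}\eta^{-1}\Theta\le C\eta\Theta.\qquad∎$$

### Proof of Lemma 3

Steps 1–3 adapt classical arguments on minimizers to measurable forcing and state constraints; see [17] for the periodic case. Let $P$ be the projection of $\mathbb R$ onto $[0,1]$, and let $\gamma$ be a minimizer for $W(x,t)$.

*Step 1: variations in space.* Using the path $P(\gamma+y-x)$ as a competitor for $W(y,t)$ proves (a).

Now let $0<\sigma\le t$ and $v_\sigma:=(x-\gamma(t-\sigma))/\sigma$. Let $\theta$ vanish on $[0,t-\sigma]$ and increase linearly to $1$ on $[t-\sigma,t]$. If $x+\ell\in[0,1]$, the competitor $P(\gamma+\ell\theta)$ gives

$$W(x+\ell,t)-W(x,t)\le\ell v_\sigma+\frac{\ell^2}{2\sigma}+\frac{|\ell|\sigma}2.$$

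Since $|v_\sigma|\le1/\sigma$, the function $W(\cdot,t)$ is Lipschitz, locally uniformly in $t>0$. At each $x\in(0,1)$ where it is differentiable, and for every minimizer,

$$|W_x(x,t)-v_\sigma|\le\sigma/2.\tag{17}$$

*Step 2: proof of (b).* Constant paths give $W(x,t)-W(x,s)\le\int_s^tG(x,\tau)d\tau$ for $s<t$. If $W(\cdot,s)$ is $M_s$-Lipschitz, then

$$W(x,t)\ge\min_y\Big\{W(y,s)+\frac{|x-y|^2}{2(t-s)}\Big\}-(t-s)\ge W(x,s)-\Big(1+\frac{M_s^2}2\Big)(t-s).$$

Together with (a), this proves all of (b) except the equation.

For a.e. $(x,t)$, the function $W$ is differentiable at $(x,t)$ and $t$ is a Lebesgue point of $G(x,\cdot)$. Fix such a point and let $v:=W_x(x,t)$. The straight path of velocity $v$ and the minimizer give, respectively,

$$\begin{aligned}
W(x,t)-W(x-\sigma v,t-\sigma)&\le\sigma\big(v^2/2+G(x,t)\big)+o(\sigma),\\
W(x,t)-W(x-\sigma v_\sigma,t-\sigma)&\ge\sigma\big(v_\sigma^2/2+G(x,t)\big)+o(\sigma).
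\end{aligned}$$

By (17), $v_\sigma\to v$ as $\sigma\to0$. Hence $W_t+v^2=v^2/2+G$.

*Step 3: one-sided bounds.* Fix $t\ge\sqrt2$, and let $U:=W_x(\cdot,t)$. We consider only points of $(0,1)$ where $U$ is defined.

For $x<y$, we can choose minimizers with $\gamma^x\le\gamma^y$. Indeed, if two minimizers meet, their portions before the last meeting time have the same cost, so one portion can replace the other. Using (17) with $\sigma=\sqrt{2x}$, $\sqrt{2(1-x)}$ and $\sqrt{y-x}$, respectively, we obtain

$$U(x)\le\sqrt{2x},\qquad U(x)\ge-\sqrt{2(1-x)},\qquad U(y)-U(x)\le2\sqrt{y-x}.\tag{18}$$

These bounds are invariant under the symmetry $U(x)\mapsto-U(1-x)$.

*Step 4: proof of (c).* Define the open sets

$$O_+:=(0,1)\cap\bigcup_{U(y)>0}\Big(y-\frac{U(y)^2}4,\,y\Big),\qquad O_-:=(0,1)\cap\bigcup_{U(y)<0}\Big(y,\,y+\frac{U(y)^2}4\Big).$$

By (18), $\pm U>0$ on $O_\pm$, so the two sets are disjoint. A point where $\pm U>0$ lies in $O_\pm$ or is an endpoint of one of its components. Thus $U=0$ a.e. outside $O_+\cup O_-$.

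On a component $(x_1,x_2)$ of $O_+$, we have

$$U(y)^2/2\le\min\{2(y-x_1),\,y\}.\tag{19}$$

The second bound comes from (18). The first follows from the definition of $O_+$ when $x_1>0$, and from the second bound when $x_1=0$. By (19) and symmetry, each component of $O_\pm$ of length $\ell$ contributes at most $\ell^2$ to $\frac12\|U\|^2$.

If all components have length at most $1/2$, then $\frac12\|U\|^2\le\sum\ell^2\le1/2$.

Otherwise, by symmetry, we may assume that $O_+$ has a component $(x_1,x_2)$ of length greater than $1/2$. Then $x_2>2x_1$, and by (19) this component contributes at most

$$\int_{x_1}^{2x_1}2(y-x_1)dy+\int_{2x_1}^{x_2}y\,dy=\frac{x_2^2}2-x_1^2.$$

The components in $(0,x_1)$ contribute at most $x_1^2$, and those in $(x_2,1)$ at most $(1-x_2)^2$. Since $1/2<x_2\le1$,

$$\frac12\|U\|^2\le\frac{x_2^2}2+(1-x_2)^2\le\frac12.\qquad∎$$
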